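# A short proof of full recovery by online SGD in multi-spiked tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Arous, Gerbelot and Piccolo proved that online stochastic gradient descent (SGD) recovers all $r$ spikes of a noisy $p$-tensor in dimension $N$, for $p\ge3$, from $M\gg N^{p-2}\log N$ samples. We give a short, self-contained proof of this theorem. It uses one quadratic Lyapunov function and one stopping time, and it treats all spikes at once. The proof also removes the logarithm, needs only four moments of the noise, and determines the recovery times to first order. The same method gives the two recovery theorems of those authors for $p=2$.

## 1. Introduction

Multi-spiked tensor PCA is a basic model in which a gradient method has to find several hidden directions at once. With one spike, the analysis of online SGD reduces to a scalar recursion [4]. With $r$ spikes there are $r^2$ correlations between spikes and estimators, coupled by the constraint that the estimators be orthonormal.

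Ben Arous, Gerbelot and Piccolo [1] showed that the spikes are found one after another, in an order that can be read from the initialization. Their proof follows this sequence of events. The recovery of a spike is divided into three phases, one of which is divided again into about $\log N$ intervals. The estimates are restarted on each piece, and the argument is repeated for the next spike.

We show that this subdivision can be avoided. A weighted sum of squares of the losing correlations satisfies one inequality that is valid in every phase and for every spike. It bounds the total interaction between the winning correlations, which can then be analyzed as $r$ separate rank-one problems.

### 1.1. Setting

Fix $p\ge2$, $r\ge1$ and signal-to-noise ratios (SNRs) $\lambda_1\ge\dots\ge\lambda_r>0$. The spikes are the columns of $V=[v_1,\dots,v_r]$, a point of $\mathrm{St}(N,r)=\{X\in\mathbb R^{N\times r}:X^\top X=I\}$. The samples are
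$$Y^t=W^t+\sqrt N\sum_{i=1}^r\lambda_iv_i^{\otimes p},\qquad 1\le t\le M.$$
The entries of the tensors $W^t$ are i.i.d. and centered, with fourth moment bounded independently of $N$. This includes the sub-Gaussian noise of [1].

For $X=[x_1,\dots,x_r]$, let $\mathcal L(X;Y)=-\sum_j\lambda_j\langle Y,x_j^{\otimes p}\rangle$. Its Riemannian gradient is $\nabla_{\rm St}\mathcal L=\nabla\mathcal L-X\operatorname{sym}(X^\top\nabla\mathcal L)$, where $\operatorname{sym}J=(J+J^\top)/2$. Online SGD with step size $\delta$ is the recursion
$$X_{t+1}=(X_t+U_t)(I+U_t^\top U_t)^{-1/2},\qquad U_t=-\frac\delta N\nabla_{\rm St}\mathcal L(X_t;Y^{t+1}).\tag{1.1}$$

The *correlations* $m_{ij}=\langle v_i,x_j\rangle$ form the matrix $m(t)=V^\top X_t$, which has operator norm at most $1$. Under $\mathbb P$, the point $X_0$ is uniform on $\mathrm{St}(N,r)$ and independent of the samples. We write $\mathbb P^+$ for $\mathbb P$ conditioned on $m_{ij}(0)>0$ for all $i,j$, and $x_N\ll y_N$ for $x_N/y_N\to0$.

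### 1.2. Main results

#### 1.2.1. Main results for $p\ge3$

Our only assumption on the sample size and the step size is
$$M^{-1}N^{\frac{p-1}2}\ll\delta\ll N^{1/2}M^{-1/2}.\tag{1.2}$$
Such a $\delta$ exists exactly when $M\gg N^{p-2}$. The following is the main theorem of [1] (Theorem 1.3 there), without its additional assumptions that $\delta\ll N^{1/2}(M\log N)^{-1/2}$ and that $M$ is at most polynomial in $N$.

**Theorem 1.1 (Recovery of all spikes).** *Let $p\ge3$ and assume (1.2). There is a permutation $\pi^*$, determined by $m(0)$, such that for all $\varepsilon\in(0,1)$ and $i\le r$,*
$$\lim_{N\to\infty}\mathbb P^+\big(m_{\pi^*(i)i}(M)\ge1-\varepsilon\big)=1.$$
*Moreover, there is $C=C(p,r)$ with the following property. If $\eta>1$ and $\lambda_i>C(\eta\sqrt{\log\eta})^{p-2}\lambda_{i+1}$ for all $i<r$, then for all $\varepsilon\in(0,1)$ and $i\le r$,*
$$\lim_{N\to\infty}\mathbb P^+\big(m_{ii}(M)\ge1-\varepsilon\big)\ge1-\frac1\eta.$$

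The constant is called universal in [1], but it has to depend on $p$ and $r$. Indeed, for equal SNRs the last limit is $1/r$ by symmetry. A fixed $C$ therefore fails for $r=4$, $\eta=3/2$ and large $p$. For a given $p$, it also fails for $\eta$ close to $1$ and large $r$.

The permutation is given by the following rule from [1].

**Definition 1.2 (Greedy maximum selection).** Let $I_0=(\lambda_i\lambda_jm_{ij}(0)^{p-2})_{i,j}$. Select its largest positive entry, delete that row and column, and repeat while a positive entry remains. Call the selected positions $(i_1,j_1),\dots,(i_{r_c},j_{r_c})$, and set $\pi^*(j_k)=i_k$.

Almost surely $r_c=r$ under $\mathbb P^+$, and also under $\mathbb P$ when $p$ is even.

**Theorem 1.3 (Sequential elimination).** *Let $p\ge3$, assume (1.2), and fix $\varepsilon\in(0,1)$ and $L>0$. Put*
$$t_k=\frac{\sqrt N}{p(p-2)\,\delta\,(I_0)_{i_kj_k}}.$$
*Let $M_*=M$ if $r_c=r$, and $M_*=LN^{(p-1)/2}/\delta$ otherwise. With $\mathbb P$-probability tending to one, for all $k\le r_c$ and $t\le M_*$,*
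$$\begin{aligned}|m_{i_kj_k}(t)|&\le\varepsilon&&\text{if }t\le(1-\varepsilon)t_k,\\ \operatorname{sgn}(m_{i_kj_k}(0))\,m_{i_kj_k}(t)&\ge1-\varepsilon&&\text{if }t\ge(1+\varepsilon)t_k.\end{aligned}$$

In the second case, every other entry in row $i_k$ or column $j_k$ has absolute value at most $\sqrt{2\varepsilon}$. This gives the order of recovery and the sequential elimination described in [1, Theorems 1.5 and 1.8].

*Remark 1.4.* Two complements to the main theorem of [1] are not reproved here. One is the explicit convergence rates in [1, Section 3]. The other concerns odd $p$ with $r_c<r$, where [1, Theorem 1.5] asserts that the partial recovery lasts until time $M$, while we stop at $M_*$. That case does not occur under the positive initialization for which the proofs in [1] are written.

#### 1.2.2. Main results for $p=2$

**Theorem 1.5 (Exact recovery).** *Let $p=2$, $\lambda_1>\dots>\lambda_r$ and $M^{-1}\sqrt N\log N\ll\delta\ll N^{3/8}M^{-1/2}$. Then $|m_{ii}(M)|\to1$ in $\mathbb P$-probability for every $i$.*

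**Theorem 1.6 (Subspace recovery).** *Let $p=2$, $\lambda_1=\dots=\lambda_r$ and $M^{-1}\sqrt N\log N\ll\delta\ll N^{1/2}M^{-1/2}$. Then all eigenvalues of $m(M)m(M)^\top$ tend to $1$ in $\mathbb P$-probability.*

Theorem 1.6 contains [1, Theorem 1.11]. Theorem 1.9 of [1] assumes $\lambda_i>\sqrt2\lambda_{i+1}$ and $\delta\ll N^{(1+\lambda_r^2/\lambda_1^2)/4}M^{-1/2}$. It thus follows from Theorem 1.5 if $r\ge2$, and from Theorem 1.6 if $r=1$.

### 1.3. Related works

Tensor PCA was introduced by Richard and Montanari [6]. The closest work to ours is [1], together with its companions on Langevin dynamics [2] and gradient flow [3]. The greedy selection, the scalar equation (3.1), and the observation that a large correlation damps its row and column all come from those papers.

The decomposition of a step into drift, martingale and retraction error follows Ben Arous, Gheissari and Jagannath [4] and Tan and Vershynin [5]. The substitution $P\mapsto P^{2-p}$ in Section 5.1 is the one behind the discrete Bihari–LaSalle inequality in [4]. Lyapunov arguments based on expansions like Lemma 4.2 are classical in stochastic approximation [13].

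Ren, Nichani, Wu and Lee [7] prove greedy selection and sharp transition times for an unconstrained two-layer network. They too decouple the winning correlations by keeping the others small. Other orthogonal multi-index models are treated in [8, 9, 10], with a Lyapunov function for a single neuron in [9]. These works do not have the coupling through the Stiefel constraint that must be controlled here. For quadratic networks, SGD on the Stiefel manifold is analyzed in [11]. The inverse correlation matrix used in Section 6 is a familiar tool in streaming PCA [12].

### 1.4. Overview

Section 2 outlines the argument. Section 3 reduces the theorems to deterministic initializations, and Section 4 compares SGD with its drift. Section 5.1 completes the proof of Theorems 1.1 and 1.3. Sections 5.2 and 6 concern only $p=2$.

## 2. Outline of proofs

Throughout, we write
$$\nu=N^{-1/2},\qquad h=\delta\nu,\qquad n=(h\nu^{p-2})^{-1},\qquad a_{ij}=p\lambda_i\lambda_j.$$
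Condition (1.2) then says that $n\ll M$ and $h^2M\to0$. The correlations move by approximately $hF(m)$ per step, where
$$F(m)=A-m\operatorname{sym}(m^\top A),\qquad A=A(m)=(a_{ij}m_{ij}^{p-1})_{i,j}.\tag{2.1}$$

### 2.1. Control of the noise term

The accumulated noise has size $h\nu\sqrt M=o(\nu)$, which is below the initial scale of the correlations. For $p\ge3$, the noise in different columns is uncorrelated. Hence, near a diagonal matrix $m$, the retraction acts on average almost as a rescaling of the columns. Its total relative effect is $O(h^2M)=o(1)$.

### 2.2. Analysis of the population dynamics

Relabel so that the selected entries lie on the diagonal. Call them $d_k$, and write the other entries as $\nu y_{ij}$. The entries of $y$ in row and column $k$ are damped at rate $d_k^p$. For suitable weights $w_i$, this damping decreases $Q=\sum w_i^2y_{ij}^2$ whatever the values of the $d_k\ge0$. Everything else increases $Q$ by $O(1/n)$ per step.

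It follows that the total damping over $O(n)$ steps is bounded. The interaction terms carry an extra factor $\nu$, so their total effect is negligible and each $d_k$ follows its own rank-one dynamics. Finally, $Q$ stays bounded because we know its value at most times and it can only increase slowly in between. We never have to describe $y$ while a spike is being recovered.

## 3. Main results for deterministic initializations

*Notation.* We use the Frobenius norm $\|\cdot\|$. Constants, including those in $O(\cdot)$, do not depend on $N$ or on time. The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly in the time indices involved. Only finitely many such errors occur. We may therefore argue on an event of probability tending to one on which they are all bounded by a deterministic sequence tending to zero.

If $\Xi$ is an $N\times r$ standard Gaussian matrix, then $\Xi(\Xi^\top\Xi)^{-1/2}$ is uniform on $\mathrm{St}(N,r)$, by rotation invariance. Work in an orthonormal basis beginning with $v_1,\dots,v_r$, and take for $\Xi$ the first $N$ rows of one infinite array. Since $\Xi^\top\Xi/N\to I$, almost surely
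$$\sqrt N\,m(0)\to g,$$
where $g$ is an $r\times r$ standard Gaussian matrix. By conditioning on the array and dominated convergence, we may assume from now on that $X_0$ is deterministic and that this convergence holds. We may also exclude any null set of matrices $g$.

For $p\ge3$, let $\bar y_{ij}$ solve
$$\bar y_{ij}'=a_{ij}\bar y_{ij}^{\,p-1},\qquad\bar y_{ij}(0)=g_{ij}.\tag{3.1}$$
If $g_{ij}^{p-2}>0$, the solution blows up at time $T_{ij}=\big((p-2)a_{ij}g_{ij}^{p-2}\big)^{-1}$. Otherwise it is bounded on $[0,\infty)$, and we put $T_{ij}=\infty$.

We allow the spikes and the columns of $X$ to be relabeled separately. This permutes the rows and columns of $(a_{ij})$. The proofs for $p\ge3$ use only that its entries are positive.

**Proposition 3.1.** *Let $p\ge3$, assume (1.2), and let $0\le r_c\le r$. Call the positions $(i,i)$ with $i\le r_c$ selected, and suppose that $g_{ii}>0$ at these positions. Put $T_i=T_{ii}$ for $i\le r_c$ and $T_i=\infty$ for $i>r_c$. Suppose that*
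$$\bar y_{ij}\text{ is defined and bounded on }[0,T_i\wedge T_j)\text{ for every unselected }(i,j).\tag{3.2}$$
*Then for all $L,\rho>0$ and $i\le r_c$, uniformly in $t\le Ln$,*
$$m_{ii}(t)=o(1)\ \text{ if }t\le(T_i-\rho)n,\qquad m_{ii}(t)=1-o(1)\ \text{ if }t\ge(T_i+\rho)n.$$
*If $r_c=r$, this holds uniformly in $t\le M$.*

*Proof of Theorems 1.1 and 1.3.* Almost surely the entries of $g$ are nonzero and the finite $T_{ij}$ are distinct. For large $N$, the greedy procedure thus selects at each step the smallest available finite $T_{ij}$. Relabel so that $(i_k,j_k)=(k,k)$. We may assume $g_{kk}>0$ for $k\le r_c$. This is automatic for odd $p$, and for even $p$ we may replace $v_k$ by $-v_k$.

An unselected position with $i\wedge j\le r_c$ was available at step $i\wedge j$, so $T_{ij}>T_i\wedge T_j$. If $i,j>r_c$, then $T_{ij}=\infty$. Hence (3.2) holds. Since $t_k/n\to T_k$, Proposition 3.1 gives Theorem 1.3. The event defining $\mathbb P^+$ has probability tending to $2^{-r^2}>0$, so the first part of Theorem 1.1 follows.

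For the second part, the limit in question is the probability that $\pi^*(i)=i$ when the $g_{ij}$ are independent absolute values of standard Gaussians. In the original labeling, $\pi^*$ is the identity if
$$\lambda_i\lambda_jg_{ij}^{p-2}<\lambda_k^2g_{kk}^{p-2}\qquad\text{for all }i\ne j,\text{ with }k=i\wedge j.\tag{3.3}$$
This holds whenever the $r$ largest entries of $g$ are the diagonal ones, an event of probability at least $2^{-r^2}$. We may therefore assume that $1-1/\eta>2^{-r^2}$, which implies $\log\eta>2^{-r^2}$.

With $C=(r^22^{r^2})^{p-2}$, the hypothesis now gives $\lambda_i/\lambda_{i+1}\ge(r^2\eta)^{p-2}$. A pair $(i,j)$ can then violate (3.3) only if $g_{ij}/g_{kk}\ge r^2\eta$. This ratio is the absolute value of a standard Cauchy variable, so the probability is at most $1/(r^2\eta)$. A union bound finishes the proof. ∎

## 4. Comparison inequalities

### 4.1. One step of the algorithm

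Let $m^+$ be the correlation matrix after one step of (1.1) from a fixed point $X$, and put $\Pi=(I+U^\top U)^{-1/2}$.

**Lemma 4.1.** *The following bounds are uniform in $X$.*

*(a) For $p\ge2$, we have $m^+=(m+hF(m)+h\nu\zeta)\Pi$, where*
$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le C,\qquad\|\Pi-I\|\le\|U\|^2,\qquad\mathbb E\|U\|^4\le Ch^4.$$

*(b) For $p\ge3$ and $h\le\nu$, we have $m^+=m+hF(m)+h\nu\xi+\beta$, where*
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le C,\qquad|\beta_{ij}|\le Ch^2(\nu+\omega+|m_{ij}|),\qquad\omega=\max_{k\ne l}|m_{kl}|.$$

*Proof.* Let $Z$ be the matrix with columns $Z_j=\lambda_j\nabla_{x_j}\langle W,x_j^{\otimes p}\rangle$. Then
$$U=h(G-XS),\qquad G=VA+\nu Z,\qquad J=X^\top G=m^\top A+\nu X^\top Z,\qquad S=\operatorname{sym}J.$$
For a unit vector $u$,
$$\langle u,Z_j\rangle=\lambda_j\Big\langle W,\ \sum_{k=1}^px_j^{\otimes(k-1)}\otimes u\otimes x_j^{\otimes(p-k)}\Big\rangle.\tag{4.1}$$
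This is a linear combination of independent centered variables whose coefficient tensor has norm at most $p\lambda_j$. It is therefore centered, with bounded fourth moment. Hence $V^\top Z$, $X^\top Z$ and $\nu Z$ are bounded in $L^4$. This gives (a) with $\zeta=V^\top Z-m\operatorname{sym}(X^\top Z)$. The bound on $\Pi$ follows from the first of the inequalities
$$|(1+x)^{\pm1/2}-1|\le x,\qquad|(1+x)^{-1/2}-1+x/2|\le x^{3/2}\qquad(x\ge0).$$

For (b), let $\Delta=m^+-m-hF(m)-h\nu\zeta$. Then $\Delta=m^+(I-\Pi^{-1})=(m+V^\top U)(\Pi-I)$, and the same inequalities give
$$\|\Delta\|\le\|U\|^2,\qquad\Delta=-\tfrac12mU^\top U+O(\|U\|^3).$$
Put $\beta=\mathbb E\Delta$ and $\xi=\zeta+(\Delta-\beta)/(h\nu)$. Since $h\le\nu$, we get $\mathbb E\|\xi\|^2\le C$ and $\beta=-\frac12m\,\mathbb E[U^\top U]+O(h^2\nu)$. It remains to show that
$$h^{-2}\,\mathbb E[U^\top U]=A^\top A+\nu^2\,\mathbb E[Z^\top Z]+\mathbb E[S^2-J^\top S-SJ]$$
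is diagonal up to $O(\nu+\omega)$. This holds for the first and third terms, because $A$ and $J$ are within $O(\nu+\omega)$, in $L^2$, of bounded deterministic diagonal matrices.

The second term is exactly diagonal. Indeed, let $i\ne j$ and take one summand of (4.1) for $Z_i$ and one for $Z_j$. Since $p\ge3$, some tensor slot carries $x_i$ in the first and $x_j$ in the second, so they are orthogonal. Thus $\mathbb E[\langle u,Z_i\rangle\langle u,Z_j\rangle]=0$ for every $u$, and we sum over an orthonormal basis. ∎

### 4.2. A chain rule

Let $\mathcal F_t$ be generated by $Y^1,\dots,Y^t$. The next lemma lets us compute with SGD as with a differential equation.

**Lemma 4.2.** *Assume $h^2M\to0$, and let $\sigma\le M$ be a stopping time. For $t<\sigma$, let $E_t=h\Phi_t+h\zeta_t+e_t$ be $r\times r$ matrices such that:*

- *$\Phi_t$ is $\mathcal F_t$-measurable and $\|\Phi_t\|\le C$;*
- *$\zeta_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\le C$;*
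- *$\sum_{t<\sigma}\|e_t\|=o(1)$.*

*Let $\varphi_t$ be $\mathcal F_t$-measurable real functions with $\varphi_t(0)=0$, whose first two derivatives are uniformly bounded on a fixed ball around $0$. Then $\max_{t<\sigma}\|E_t\|=o(1)$, and for $s\le t\le\sigma$,*
$$\sum_{s\le\ell<t}\varphi_\ell(E_\ell)=h\sum_{s\le\ell<t}\langle\nabla\varphi_\ell(0),\Phi_\ell\rangle+o(1).$$

*Proof.* Markov's inequality gives $\sum_{t<\sigma}\|E_t\|^2=o(1)$. This proves the first claim and lets us replace $\varphi_\ell$ by its linear part. The stopped martingale $h\sum_\ell\langle\nabla\varphi_\ell(0),\zeta_\ell\rangle$ has variance $O(h^2M)$, so it is uniformly $o(1)$ by Doob's inequality. ∎

## 5. Proofs of full recovery of spikes

### 5.1. Proofs for $p\ge3$

*Proof of Proposition 3.1.* Since $h=\nu^{p-2}h^2n\ll\nu$, Lemma 4.1(b) applies. Write
$$m=D+\nu y,\qquad D=\operatorname{diag}(d_1,\dots,d_r),$$
where $D$ contains the selected entries and $\nu y$ the others. In particular, $d_i=0$ for $i>r_c$. Put $b_i=a_{ii}d_i^{p-1}$, $w_i=a_{ii}^{1/p}$ and $q_k=\sum_i(y_{ik}^2+y_{ki}^2)$. Define
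$$Q=\sum_{i,j}w_i^2y_{ij}^2,\qquad\Gamma=\sum_kd_k^pq_k,\qquad R=\nu\sum_kd_k^{p-1}q_k.$$
Here $\Gamma$ measures the damping and $R$ the interaction. By (3.2), the constant
$$K=\sum_{(i,j)\text{ unselected}}w_i^2\sup_{\tau<T_i\wedge T_j}\bar y_{ij}(\tau)^2$$
is finite. Let $\sigma$ be the first time $t$ at which $Q>K+1$, or some $d_i<0$, or $t=\lfloor Ln\rfloor$. For large $N$ we have $1\le\sigma\le M$. Before time $\sigma$ we have $y=O(1)$ and $\omega=O(\nu)$.

**Step 1: The drift.** Let $B=\operatorname{diag}(b_i)$, so that $A(m)=B+\nu^{p-1}A(y)$. Expanding (2.1) gives the identity
$$\begin{aligned}F={}&B(I-D^2)+\nu^{p-1}A(y)-\frac\nu2\big(DBy+2yDB+Dy^\top B\big)\\&-\frac{\nu^2}2\big(yBy+yy^\top B\big)-\nu^{p-1}m\operatorname{sym}\big(m^\top A(y)\big).\end{aligned}$$
Before time $\sigma$, row $i$ of $m$ is $O(\nu+d_i)$. Thus, for unselected $(i,j)$,
$$\begin{aligned}\nu^{-1}F_{ij}={}&\nu^{p-2}a_{ij}y_{ij}^{p-1}-\tfrac12\big[(d_ib_i+2d_jb_j)y_{ij}+d_ib_jy_{ji}\big]\\&+O\big(R+\nu b_j\sqrt{q_j}+\nu^{p-2}(\nu+d_i)\big),\end{aligned}\tag{5.1}$$
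and for $i\le r_c$,
$$F_{ii}=b_i(1-d_i^2)+O\big(\nu R+\nu^{p-1}(\nu+d_i)\big).\tag{5.2}$$
Splitting the sum defining $R$ according to whether $d_k\ge\nu^{(p-2)/(p-1)}$, we also obtain
$$R\le\nu^{1/(p-1)}\Gamma+C\nu^{p-1}.\tag{5.3}$$

**Step 2: The Lyapunov inequality.** The drift of $Q$ is $2\nu^{-1}\sum w_i^2y_{ij}F_{ij}$. In the variables $u_i=w_id_i\ge0$ and $z_{ij}=w_iy_{ij}$, the square bracket in (5.1) contributes
$$-\sum_{i,j}\big[(u_i^p+2u_j^p)z_{ij}^2+u_iu_j^{p-1}z_{ij}z_{ji}\big]\le-\frac12\sum_{i,j}(u_i^p+u_j^p)z_{ij}^2\le-2c\Gamma$$
for some $c>0$. For the first inequality, pair $(i,j)$ with $(j,i)$ and use
$$u_iu_j^{p-1}+u_ju_i^{p-1}\le u_i^p+u_j^p,\qquad2|z_{ij}z_{ji}|\le z_{ij}^2+z_{ji}^2.$$
The other terms of (5.1) contribute $O(R+\nu^{p-2})$, because $|y_{ij}|\le\sqrt{q_j}$. By (5.3), the drift of $Q$ is at most $-c\Gamma+C\nu^{p-2}$ for large $N$.

Apply Lemma 4.2 with $E_t=y(t+1)-y(t)$, taking for $\varphi_t$ the corresponding increment of $Q$. Its hypotheses hold by (5.1) and Lemma 4.1(b), with $e_t=O(h^2)$. Since $h\nu^{p-2}=1/n$, we get
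$$Q(t)+ch\sum_{s\le\ell<t}\Gamma(\ell)\le Q(s)+C\,\frac{t-s}n+o(1)\qquad(s\le t\le\sigma).\tag{5.4}$$
Taking $s=0$ and $t=\sigma$, and using (5.3), we conclude that
$$h\sum_{\ell<\sigma}\Gamma(\ell)=O(1),\qquad h\sum_{\ell<\sigma}R(\ell)=o(1).\tag{5.5}$$

**Step 3: The selected entries.** Fix $i\le r_c$. For $t\le\sigma$, put
$$P(t)=d_i(0)+h\sum_{\ell<t}b_i(\ell)\big(1-d_i(\ell)^2\big),\qquad d^*(t)=\max_{\ell\le t}d_i(\ell).$$
Since $g_{ii}>0$, we have $\nu=O(d^*)$. Doob's inequality gives $h\sum_{\ell<t}\xi_\ell=o(1)$. Hence Lemma 4.1(b), (5.2) and (5.5) yield $d_i(t)=P(t)+o(d^*(t))$. As $P$ is nondecreasing, it follows that $d^*\le2P$, and therefore
$$d_i(t)=(1+o(1))P(t)\qquad(t\le\sigma).\tag{5.6}$$
In particular $d_i(\sigma)>0$, and $d_i$ is nondecreasing up to a factor $1-o(1)$.

We have $P(t+1)/P(t)=1+O(h)$. The mean value theorem and (5.6) now give, for $s\le t\le\sigma$,
$$P(s)^{2-p}-P(t)^{2-p}=(1+o(1))(p-2)a_{ii}h\sum_{s\le\ell<t}\big(1-d_i(\ell)^2\big).\tag{5.7}$$
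Moreover, $P(0)^{2-p}=(1+o(1))(p-2)a_{ii}h\,T_in$. Fix $\rho>0$.

If $t\le\sigma$ and $t\le(T_i-\rho)n$, then (5.7) with $s=0$ gives $P(t)^{2-p}\ge c_\rho hn=c_\rho\nu^{2-p}$ for some $c_\rho>0$. Thus
$$d_i(t)=O(\nu)\qquad\text{for }t\le\sigma\wedge(T_i-\rho)n.\tag{5.8}$$

Now let $(T_i+\rho)n\le t\le\sigma$ and $s=\lceil(T_i+\rho/2)n\rceil$. On $[0,s]$, (5.7) gives $\sum_{\ell<s}(1-d_i(\ell)^2)\le(T_i+o(1))n$. Hence $\sum_{\ell<s}d_i(\ell)^2\ge\rho n/3$, and so $P(s)\ge d^*(s)/2$ is bounded away from zero.

On $[s,t]$, (5.7) then gives $h\sum_{s\le\ell<t}(1-d_i(\ell)^2)=O(1)$, whereas $h(t-s)\ge\rho\nu^{2-p}/3\to\infty$. So $d_i(\ell)=1-o(1)$ for some $\ell<t$, and by (5.6),
$$d_i(t)=1-o(1)\qquad\text{for }(T_i+\rho)n\le t\le\sigma.\tag{5.9}$$

**Step 4: The unselected entries.** Let $(i,j)$ be unselected, and let $t\le\sigma$ with $t/n\le T_i\wedge T_j-\rho$. Up to time $t$ we have $d_i,d_j=O(\nu)$, by (5.8). So (5.1) reduces to
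$$\nu^{-1}F_{ij}=\nu^{p-2}a_{ij}y_{ij}^{p-1}+O(R+\nu^{p-1}).$$
Lemma 4.2 and (5.5) give
$$y_{ij}(t)=g_{ij}+\frac1n\sum_{\ell<t}a_{ij}y_{ij}(\ell)^{p-1}+o(1).$$
This is Euler's scheme for (3.1), with step $1/n\to0$, horizon at most $L$ and a vanishing error. Both $y_{ij}$ and $\bar y_{ij}$ are bounded here, so Grönwall's inequality gives
$$y_{ij}(t)=\bar y_{ij}(t/n)+o(1).\tag{5.10}$$

**Step 5: Removing the stopping time.** Take $\rho<\min_iT_i$. Call a time $t<\sigma$ *quiet* if $\Gamma(t)\le\sqrt\nu$ and $|t/n-T_i|\ge\rho$ for all $i$. Time $0$ is quiet. By (5.5), the first condition fails at only $O(h^{-1}\nu^{-1/2})=o(n)$ times. So the last quiet time $s$ satisfies $\sigma-s\le(2r\rho+o(1))n$.

At time $s$, each unselected $(i,j)$ falls under one of two cases.

- If $s/n\le T_i\wedge T_j-\rho$, then (5.10) applies.
- If $s/n\ge T_i\wedge T_j+\rho$, then $d_i$ or $d_j$ is $1-o(1)$ by (5.9), so $y_{ij}(s)^2\le2\Gamma(s)=o(1)$.

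Hence $Q(s)\le K+o(1)$, and (5.4) gives
$$Q(\sigma)\le K+2rC\rho+o(1).$$
The constant $C$ of (5.4) does not depend on $\rho$. Taking $\rho$ small, we obtain $Q(\sigma)<K+1$. We also know that every $d_i(\sigma)\ge0$. Therefore $\sigma=\lfloor Ln\rfloor$ with probability tending to one, and (5.8) and (5.9) prove the proposition for $t\le Ln$.

**Step 6: Stability up to time $M$.** Let $r_c=r$ and $L>\max_iT_i$, so that $m(\lfloor Ln\rfloor)=I+o(1)$. The function $f(m)=\frac1p\sum a_{ij}m_{ij}^p$ has gradient $A$. Since $m$ has operator norm at most $1$,
$$\langle A,F\rangle=\|A\|^2-\|\operatorname{sym}(m^\top A)\|^2\ge0.$$
Apply Lemma 4.2 to the increments of $m$ on all of $[0,M]$, with $e_t=\beta_t=O(h^2)$. It shows that these increments are $o(1)$, and that $f(m(t))\ge f(I)-o(1)$ for $Ln\le t\le M$.

Among matrices whose columns have norm at most $1$, the identity is a strict local maximum of $f$. Indeed, with $\gamma_j=1-m_{jj}^2$ we have $1-m_{jj}^p\ge\gamma_j$, and $|m_{ij}|^p\le\gamma_j^{3/2}$ for $i\ne j$. Thus
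$$p\big(f(I)-f(m)\big)\ge\sum_j\big(a_{jj}\gamma_j-C\gamma_j^{3/2}\big).$$
By compactness, for each small $\varepsilon>0$ there is $c_\varepsilon>0$ such that $f\le f(I)-c_\varepsilon$ on the shell $\varepsilon\le\|m-I\|\le2\varepsilon$ in this set. After time $Ln$, the process can neither enter this shell nor jump over it. Hence $m(t)=I+o(1)$ up to time $M$. ∎

This completes the proof of Theorems 1.1 and 1.3.

### 5.2. Proofs for $p=2$ and separated SNRs

In both theorems for $p=2$ we have $hM\gg\log N$ and $h^2M\to0$. Both proofs end with the following observation.

**Lemma 5.1.** *Suppose that $hM\gg\log N$, $x(t)\in(0,1]$ and $x(0)\ge N^{-C}$. Suppose also that, for some $c>0$,*
$$\log x(t)-\log x(s)\ge ch\sum_{s\le\ell<t}\big(1-x(\ell)^2\big)-o(1)\qquad(s\le t\le M).$$
*Then $x(M)=1-o(1)$.*

*Proof.* The inequality on $[0,M]$ gives an $s<M$ with $1-x(s)^2=O(\log N/(hM))=o(1)$. Now use the inequality on $[s,M]$. ∎

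*Proof of Theorem 1.5.* Here $h^2M\ll\sqrt\nu$. Changing the signs of the spikes, we may assume $g_{ii}>0$. Put $d_i=m_{ii}$, $D=\operatorname{diag}(d_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$. Write
$$m=D^{1/2}\Psi D^{1/2},\qquad\Psi=I+\theta,\qquad Q=\sum_{i\ne j}\lambda_i\theta_{ij}^2.$$
Let $\sigma$ be the first time at which $Q>Q(0)+1$, or $\|D\|^2\sqrt Q>c_0$, or some $d_i<d_i(0)/2$, or $t=M$. The constant $c_0>0$ is chosen below.

By Lemma 4.1(a), the matrix $E=D^{-1/2}(m^+-m)D^{-1/2}$ equals $h\Phi+h\zeta'+e$, where
$$\Phi=D^{-1/2}FD^{-1/2}=2\Lambda\Psi\Lambda-\Psi D\Psi^\top D\Lambda\Psi\Lambda-\Psi\Lambda D\Psi^\top D\Lambda\Psi,$$
$$\zeta'=\nu D^{-1/2}\zeta D^{-1/2},\qquad e=(\Psi+h\Phi+h\zeta')D^{1/2}(\Pi-I)D^{-1/2}.$$
Before time $\sigma$ we have $\Psi=O(1)$ and $D^{-1}=O(1/\nu)$. By Cauchy–Schwarz, the conditional mean of $\|e\|$ is $O(h^2\nu^{-1/2})=o(1/M)$. So Lemma 4.2 applies.

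One step multiplies $d_i$ by $1+E_{ii}$ and replaces $\theta_{ij}$ by $(\theta_{ij}+E_{ij})/\sqrt{(1+E_{ii})(1+E_{jj})}$. Expanding $\Phi$ in $\theta$, we find that the drifts of $\log d_i$ and $\theta_{ij}$ are
$$\Phi_{ii}=2\lambda_i^2(1-d_i^2)+O(\|D\|^2Q),$$
$$\begin{aligned}\Phi_{ij}-\tfrac12\theta_{ij}(\Phi_{ii}+\Phi_{jj})={}&-\big[(\lambda_i-\lambda_j)^2+\lambda_j(\lambda_id_i^2+\lambda_jd_j^2)\big]\theta_{ij}\\&-\lambda_j(\lambda_i+\lambda_j)d_id_j\theta_{ji}+O(\|D\|^2Q).\end{aligned}$$
Multiply the second identity by $2\lambda_i\theta_{ij}$, sum over $i\ne j$, and use $2|\theta_{ij}\theta_{ji}|\le\theta_{ij}^2+\theta_{ji}^2$. The drift of $Q$ is then at most
$$-2\sum_{i\ne j}\lambda_i\big[(\lambda_i-\lambda_j)^2+(\lambda_jd_i-\lambda_jd_j)(\lambda_id_i-\lambda_jd_j)\big]\theta_{ij}^2+O(\|D\|^2Q^{3/2}).$$
Since $ab\ge-(a-b)^2/4$ and $d_i\le1$, the square bracket is at least $\frac34(\lambda_i-\lambda_j)^2$. For small $c_0$, the drift of $Q$ is thus at most $-cQ$. Lemma 4.2 gives, for $s\le t\le\sigma$,
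$$Q(t)+ch\sum_{s\le\ell<t}Q(\ell)\le Q(s)+o(1),\tag{5.11}$$
$$\log\frac{d_i(t)}{d_i(s)}=h\sum_{s\le\ell<t}\Big[2\lambda_i^2\big(1-d_i(\ell)^2\big)+O\big(\|D(\ell)\|^2Q(\ell)\big)\Big]+o(1).\tag{5.12}$$

By (5.11), $h\sum_{\ell<\sigma}Q(\ell)=O(1)$. Let $t_0=\lceil h^{-1}\sqrt{\log N}\,\rceil$. Up to time $t_0\wedge\sigma$, (5.12) gives $\|D\|\le C\nu e^{C\sqrt{\log N}}=o(1)$. If $\sigma>t_0$, then $Q(s)=O(1/\sqrt{\log N})$ for some $s<t_0$. In that case (5.11) shows that $Q$ and $h\sum Q$ are both $o(1)$ on $[t_0,\sigma]$.

It follows that $\|D\|^2\sqrt Q=o(1)$ on $[0,\sigma]$, and that the total error in (5.12) is $o(1)$. So none of the first three stopping conditions occurs, and $\sigma=M$. Lemma 5.1 with $x=d_i$ finishes the proof. ∎

## 6. Proof of subspace recovery

*Proof of Theorem 1.6.* Let $\lambda$ be the common SNR. Then $F=m\Phi$, where $\Phi=2\lambda^2(I-m^\top m)$ is positive semidefinite. We may assume that $g$ is invertible, so that $Q=\|\nu m^{-1}\|^2$ is bounded at time $0$. Set $Q=\infty$ when $m$ is singular, and let $\sigma$ be the first time at which $Q>Q(0)+1$ or $t=M$.

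Before time $\sigma$, Lemma 4.1(a) gives $m^+=m(I+E)$, where
$$E=h\Phi+h\zeta'+e,\qquad\zeta'=\nu m^{-1}\zeta,\qquad e=(I+h\Phi+h\zeta')(\Pi-I).$$
The conditional mean of $\|e\|$ is $O(h^2)$, so Lemma 4.2 applies. One step replaces $Q$ by $\|(I+E)^{-1}\nu m^{-1}\|^2$. The drift of $Q$ is therefore $-2\nu^2\langle m^{-1},\Phi m^{-1}\rangle\le0$. Hence $Q(\sigma)\le Q(0)+o(1)$, and $\sigma=M$.

One step adds $\log|\det(I+E)|$ to $\log|\det m|$. The corresponding drift is
$$\operatorname{Tr}\Phi\ge2\lambda^2\big(1-(\det m)^2\big),$$
because $\sum_i(1-s_i)\ge1-\prod_is_i$ for $s_i\in[0,1]$. Since $|\det m(0)|\sim\nu^r|\det g|$, Lemmas 4.2 and 5.1 give $|\det m(M)|=1-o(1)$. All singular values of $m(M)$ are at most $1$, so they all tend to $1$. ∎
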